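# Well-Conditioned Designs on Which No Prior Gives Posterior Model Consistency as the True Dimension Grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreno, Girón and Casella (2015) used posterior model consistency to choose priors for variable selection in normal regression. They left open the case in which the dimension of the true model grows with the sample size $n$. Some coefficients may then be undetectable, so we ask only that the posterior concentrate on submodels of the true model that keep nearly all of its signal. On well-conditioned designs with $k=O(n^b)$ regressors, $b<1$, ordinary $t$-tests find such a submodel whenever the signal-to-noise ratio has a positive finite limit.

We exhibit designs, with condition number arbitrarily close to one, on which no prior does this when $k/\log^2n\to\infty$ and $k\le n/2$. The priors over models and parameters are arbitrary and may depend on $n$ and on the design. For each choice, and each positive finite signal-to-noise ratio, there is a sequence of true models under which the posterior concentrates on models that contain an irrelevant regressor or keep a vanishing fraction of the signal. The same holds for most designs with independent normal entries when $n^b\le k\le n/2$ for some $b>2/3$.

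Conversely, we give a model prior under which the usual Bayes factors succeed on well-conditioned designs with $k=o(\log n)$, and on most designs with independent normal entries and $k\le n^{1/2}$.

## 1. Introduction

When a regression has many potential regressors, the number of relevant ones may also be large. We ask whether a prior can then be chosen so that the posterior model probabilities find them.

The question comes from Moreno, Girón and Casella (2015). They considered $k=O(n^b)$ regressors and a fixed true model, and compared the Bayes factors for the $g$-prior with $g=n$, the Zellner–Siow mixture and the intrinsic priors. They concluded that all three give posterior model consistency for $b\le1$ under the hierarchical uniform model prior, but only for $b<1/2$ under a Bernoulli prior. For a true model of growing dimension they compared it with the null model alone, following Moreno, Girón and Casella (2010). They ranked the priors by the size of the resulting inconsistency regions, and posed the analysis over the whole class of models as an open problem.

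Several consistency theorems allow a growing true dimension; see Shang and Clayton (2011), Castillo, Schmidt-Hieber and van der Vaart (2015) and Rossell (2022). These require the nonzero coefficients to be detectable. Yang, Wainwright and Jordan (2016) admit small coefficients if their joint contribution is negligible. Without a lower bound on the coefficients, Castillo et al. show that large coefficients are retained and that strict supersets of the true model are discarded. This leaves room for an irrelevant regressor to replace weak relevant ones. The search for model priors that control false inclusions continues in Womack, Taylor-Rodríguez and Fuentes (2025) and Berger, García-Donato and Pericchi (2026).

We show that, on some very regular designs, no prior can prevent such replacements and still keep the signal. The difficulty is not a lack of information, because $t$-tests do both.

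The closest negative results known to us concern estimation. Robins and Ritov (1997) and Ritov et al. (2014) describe problems in which natural priors fail although simple frequentist estimators work. Hahn et al. (2018) and Linero (2021) study the bias caused by shrinking confounders. In those problems a prior tailored to the parameter of interest can remove the failure, whereas here tailored priors fail as well. For selection, Su, Bogdan and Candès (2017) prove a trade-off between false and missed discoveries for one method, the lasso.

### 1.1 Notation

Let
$$y=\beta_0\mathbf 1_n+X\beta+\sigma\epsilon,\qquad \epsilon\sim N_n(0,I_n),$$
where $X$ has linearly independent centered columns $x_1,\dots,x_k$. We assume throughout that $1\le k\le n/2$. Put $\Sigma=X'X/n$ and $\Omega=\Sigma^{-1}$. A sequence of designs is *well conditioned* if the condition number of $\Sigma$ is bounded.

For $S\subset[k]=\{1,\dots,k\}$, the model $M_S$ contains the intercept and the regressors in $S$. Let $V_S$ be the span of those regressors and $H_S$ the projection onto it, with $V=V_{[k]}$ and $H=H_{[k]}$. The residual sum of squares and the sufficient statistic of $M_S$ are
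$$R_S=\|y-\bar y\mathbf 1_n-H_Sy\|^2,\qquad W_S=(\bar y,H_Sy,R_S).$$
If $S\subset A$, then $W_S$ is a function of $W_A$.

For $\theta=(\beta_0,\beta,\sigma)$, the true model is $T(\theta)=\{j:\beta_j\ne0\}$. Its pseudo-distance to $M_S$ is
$$\delta(\theta,S)=\sigma^{-2}\min_{\operatorname{supp}\tilde\beta\subset S}(\beta-\tilde\beta)'\Sigma(\beta-\tilde\beta)=\frac{\|(I-H_S)X\beta\|^2}{n\sigma^2}.\tag{1}$$
This is twice the quantity used by Moreno et al. (2015). The signal-to-noise ratio is $\delta(\theta)=\delta(\theta,\emptyset)$. The letter $C$ denotes constants that depend neither on $n$ nor on the selection procedure.

### 1.2 Summary

Section 2 defines consistency for growing true models and shows that $t$-tests achieve it. Section 3 identifies the property of posterior model probabilities that causes the difficulty, and introduces the designs. Section 4 contains the impossibility theorems. Section 5 constructs a consistent procedure for slower growth of $k$, and Section 6 collects the conclusions. The longer proofs are in the Appendices.

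## 2. Posterior Model Consistency for Growing True Models

No method distinguishes a coefficient of size $o(n^{-1/2})$ from zero. Hence none recovers $T(\theta_n)$ exactly along every sequence $\theta_n$. We therefore allow negligible regressors to be dropped. For $0<\varepsilon<1$, let
$$\mathfrak G_\varepsilon(\theta)=\{S\subset T(\theta):\ \delta(\theta,S)\le\varepsilon\,\delta(\theta)\}.$$
These models contain no irrelevant regressor and lose at most a fraction $\varepsilon$ of the signal.

**Definition.** Let $0<\delta^*<\infty$, and let $\hat S$ be a possibly randomized selector.

(i) It is *consistent at* $\delta^*$ if $P_{\theta_n}\{\hat S\in\mathfrak G_\varepsilon(\theta_n)\}\to1$ for every $\varepsilon\in(0,1)$ and every sequence with $\delta(\theta_n)\to\delta^*$.

(ii) It *breaks down at* $\delta^*$ if there is a sequence with $\delta(\theta_n)\to\delta^*$ such that $P_{\theta_n}\{\hat S\in\mathfrak G_\varepsilon(\theta_n)\}\to0$ for every $\varepsilon\in(0,1)$.

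We apply these terms to a Bayesian procedure by letting $\hat S$ be a draw from the posterior over models. They then say that $\Pr(\mathfrak G_\varepsilon(\theta_n)\mid y)$ tends in probability to one or to zero.

For a fixed finite true model, and eigenvalues of $\Sigma$ bounded away from zero and infinity, $\mathfrak G_\varepsilon(\theta)=\{T(\theta)\}$ when $\varepsilon$ is small. The requirement in (i) then reduces to that of Moreno et al. (2015). Our first result, which is elementary, shows that it can be met.

**Theorem 1.** *Suppose that the designs are well conditioned and $k\log n=o(n)$. Let $t_j$ be the $t$-statistic of $\beta_j$ in the full model. Then $\hat S=\{j:|t_j|>2\sqrt{\log n}\}$ is consistent at every $\delta^*$.*

*Proof.* Put $s_j=\sigma(\Omega_{jj}\log n/n)^{1/2}$. With probability tending to one, uniformly in $\theta$, we have $0.9\le\hat\sigma/\sigma\le1.1$ and $|\hat\beta_j-\beta_j|\le1.5s_j$ for all $j$. On this event $\hat S\subset T(\theta)$, and $|\beta_j|\le4s_j$ for $j\notin\hat S$. Thus $\delta(\theta,\hat S)\le16\operatorname{cond}(\Sigma)\,k\log n/n\to0$. ∎

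## 3. Priors and Designs for Variable Selection

### 3.1 Arbitrary Priors

A *Bayesian procedure* consists of weights $\pi(M_S)\ge0$ and $\sigma$-finite measures $\pi_S$ on the parameters of each $M_S$. Both may depend on $n$ and $X$ in any way. Its posterior is
$$\Pr(M_S\mid y)\propto w_S=\pi(M_S)\int N_n(y\mid\beta_0\mathbf 1_n+X_S\beta_S,\sigma^2I_n)\,\pi_S(d\beta_0,d\beta_S,d\sigma).\tag{2}$$
We assume only that $0<\sum_Sw_S<\infty$ almost surely. This includes mixtures of $g$-priors, intrinsic priors and the nonlocal priors of Johnson and Rossell (2012), with any prior over the models.

A selector is *score based* if it returns the model with the largest score, where the score of $M_S$ is a measurable function of $W_S$ and of a random element $\omega$ independent of the data. The function may depend on $S$, $n$ and $X$. Ties are broken by a fixed order, so the scores give a strict ranking of all models. We write $\hat S_A$ for the highest ranked subset of $A$.

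**Lemma 1.** *For any Bayesian procedure, the highest posterior model is score based, and a posterior draw can be realized as a score-based selector. For any score-based selector, $\hat S_A$ is a function of $(W_A,\omega)$, and $\hat S\subset A$ implies $\hat S=\hat S_A$.*

*Proof.* By sufficiency, $w_S$ is a function of $W_S$. The scores $w_S$ give the highest posterior model. For a posterior draw, use $w_S/\omega_S$ with independent standard exponential variables $\omega_S$. Given $y$, the variables $\omega_S/w_S$ are exponential with rates $w_S$, so the smallest has index $S$ with probability $w_S/\sum_{S'}w_{S'}$. The last two assertions follow from the definition. ∎

This is the familiar random-utility form of the choice rule of Luce (1959), and the last assertion is independence of irrelevant alternatives. AIC and BIC are also score based. So is the support of a penalized least squares estimator with a nonrandom penalty and a unique minimizer: score $S$ by minus the minimum over $M_S$, and break ties in favor of smaller sets.

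### 3.2 A Bound for Arbitrary Rankings

Choose $N$ disjoint lists of $L$ regressors, called *chains*. Write $(c,l)$ for the regressor in position $l$ of chain $c$, and fix an integer $d\ge1$. For a *state* $i=(i_1,\dots,i_N)\in[L]^N$, define
$$A(i)=[k]\setminus\{(c,l):l<i_c-d\},\qquad Z(i)=\{(c,i_c):1\le c\le N\}.\tag{3}$$
Later, $A(i)$ will contain the true model and the regressors in $Z(i)\subset A(i)$ will be irrelevant. The next lemma shows that no ranking can use many chains and usually avoid $Z(i)$.

**Lemma 2.** *Fix a strict ranking of the subsets of $[k]$, and let $S(i)$ be the highest ranked subset of $A(i)$. Let $r(i)$ be the number of chains $c$ with $i_c=1$ that meet $S(i)$. If the $i_c$ are independent and take each value in $[L]$ with probability at least $q$, then for every $m>0$,*
$$P\{S(i)\cap Z(i)=\emptyset,\ r(i)\ge m\}\le(1-q)^m.$$

*Proof.* Fix $S\subset[k]$. For each chain $c$ meeting $S$, let $l_c$ be the first position of that chain that belongs to $S$. Let $\Lambda$ be the set of these chains for which $i_c\le l_c$. If $S(i)=S$, then $|\Lambda|\ge r(i)$.

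Condition on $\Lambda$ and on $i_c$ for $c\notin\Lambda$. The remaining coordinates are independent, with $i_c\in\{1,\dots,l_c\}$ and $P(i_c=l_c)\ge q$. The event $\{S(i)=S\}$ is increasing in these coordinates, because raising one of them removes competitors from $A(i)$ but no element of $S$.

The event $\{i_c<l_c\text{ for all }c\in\Lambda\}$ is decreasing. It has probability at most $(1-q)^{|\Lambda|}$ and contains $\{S\cap Z(i)=\emptyset\}$. By the inequality of Harris (1960), an increasing and a decreasing event of independent variables are nonpositively correlated. Therefore
$$P\{S(i)=S,\ S\cap Z(i)=\emptyset,\ |\Lambda|\ge m\}\le(1-q)^mP\{S(i)=S\}.$$
Summing over $S$ completes the proof. ∎

The use of many chains to amplify a small error probability was suggested by the problem of blocking cycles in a discrete torus (Bollobás et al., 2008).

### 3.3 Autoregressive Designs

Let $\varphi(z)=1+\varphi_1z+\dots+\varphi_pz^p$ be a fixed real polynomial with no zeros in $|z|\le1$, and put $\varphi_0=1$. Let $\Sigma^\varphi$ be the covariance matrix of $k$ consecutive terms of the stationary autoregression in which $\sum_s\varphi_sX_{j-s}$ is standard Gaussian white noise. Its eigenvalues lie between the extremes of $|\varphi|^{-2}$ on the unit circle, so it is well conditioned. We use the following condition.

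**(U)** For some $d<p$, the truncated polynomial $1+\varphi_1z+\dots+\varphi_dz^d$ has a zero in $|z|<1$.

Every stationary second-order autoregression with $|\varphi_1|>1$ satisfies (U). An example is $\varphi(z)=(1-0.6z)^2$.

Nearly orthogonal designs can also satisfy it. For $0<\eta<1/4$, use Fejér's polynomial to define
$$\varphi(z)=1+\eta\sum_{j=1}^d\frac{z^{d+1+j}-z^{d+1-j}}{j}.$$
The classical bound $|\sum_{j\le d}\sin(jx)/j|\le2$ gives $|\varphi-1|\le4\eta$ on the closed unit disc. The condition number is therefore at most $\{(1+4\eta)/(1-4\eta)\}^2$. The truncation at degree $d$ equals $1$ at $z=0$ and $1-\eta\sum_{j\le d}1/j$ at $z=1$. For large $d$ it has a zero in $(0,1)$.

Put $r_h=\sum_s\varphi_s\varphi_{s+h}$, so that $r_h=0$ for $h>p$. Let $\Phi=(\Phi_{lm})$ be the lower triangular Cholesky factor of $(r_{|l-m|})_{l,m\ge1}$.

**Lemma 3.** *We have $\Phi_{ll}\ge1$ for all $l$. Under (U) there are constants $K<\infty$ and $\rho>1$ such that, for every large $L$, some unit vector $v\in\mathbb R^L$ satisfies*
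$$|v_l|\le K\rho^{\,l-L},\qquad\Bigl|\sum_{m=\max(1,l-d)}^{l}\Phi_{lm}v_m\Bigr|\le K\rho^{-L},\qquad1\le l\le L.\tag{4}$$

*Proof.* See Appendix A. ∎

### 3.4 An Approximation to the Sufficient Statistic

The last lemma handles the unknown variance. Put $\nu_A=n-1-|A|$. For $a\in V_A$ and $r\in\mathbb R$, let
$$G_A(a,r)=N(0,1/n)\otimes N(a,I_{V_A})\otimes N(r,2\nu_A).$$
The total variation distance between two such laws satisfies
$$d_{TV}\{G_A(a,r),G_A(a',r')\}\le\|a-a'\|+|r-r'|/\sqrt{2\nu_A}.\tag{5}$$

**Lemma 4.** *Let $y\sim N_n(\mu,\sigma^2I_n)$ with $\mu\in V$, and put $\lambda=\|\mu-H_A\mu\|^2$. The total variation distance between the law of $W_A$ and $G_A(H_A\mu,\nu_A\sigma^2+\lambda)$ is at most*
$$C\{(|A|+1)^{1/2}|\sigma^2-1|+(\lambda/n)^{1/2}\}+o(1),$$
*where the last term depends only on $n$.*

*Proof.* See Appendix A. ∎

## 4. Posterior Model Inconsistency for Every Prior

The main result is the following.

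**Theorem 2.** *Let $\varphi$ satisfy (U), and suppose that $k\le n/2$ and $k/\log^2n\to\infty$.*

*(i) If $X'X/n=\Sigma^\varphi$, every score-based selector breaks down at every $\delta^*\in(0,\infty)$. In particular, so do every Bayesian procedure and its highest posterior model.*

*(ii) Suppose instead that $X$ is not centered and has independent $N_k(0,\Sigma^\varphi)$ rows. Define $\delta$ by the first expression in (1) with $\Sigma=\Sigma^\varphi$, and take probabilities over $(y,X)$. The same conclusion holds whenever the score of $M_S$ is a function of $(y,X_S,\omega)$. This includes every Bayesian procedure for which $\pi(M_S)$ and $\pi_S$ depend on $X$ only through $X_S$.*

*Proof.* See Appendix B. ∎

The argument starts from one mean vector $\mu$, built from Lemma 3, whose projection onto each $V_{A(i)}$ has almost zero coefficients on $Z(i)$. Setting these coefficients to zero gives a true model for each state $i$. By Lemma 1, the ranking of the submodels of $A(i)$ has almost the same law under that true model as under data generated from $\mu$. A single ranking must therefore serve all the states, and Lemma 2 shows that it cannot.

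For $k=\lfloor n^b\rfloor$ with any $0<b<1$, Theorems 1 and 2 apply together. On the same designs, $t$-tests are consistent and every prior breaks down.

When $k$ is larger, chance correlations among independent regressors have the same effect.

**Theorem 3.** *Let $X$ be obtained by centering the columns of a matrix of independent standard normal variables. Suppose that $n^b\le k\le n/2$ for some $b>2/3$. There are sets $\mathcal X_n$ of designs, with probability tending to one, such that along any sequence of designs in $\mathcal X_n$ every score-based selector, and hence every Bayesian procedure, breaks down at every $\delta^*\in(0,\infty)$.*

*Proof.* See Appendix C. ∎

In Theorem 3 the design is held fixed once it is drawn. Both the prior and the unfavorable true model may depend on it.

## 5. Growth Rates That Admit a Consistent Prior

We now show that posterior model probabilities can meet the definition when $k$ grows more slowly. With $\mathcal B_S=R_S/R_\emptyset$, the three Bayes factors of Moreno et al. (2015) against the null model can be written as
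$$B_S=E\Bigl[(1+g)^{-|S|/2}\Bigl(\frac{1+g}{1+g\mathcal B_S}\Bigr)^{(n-1)/2}\Bigr].\tag{6}$$
Here $g=n$ for the unit information prior, and $g\sim n/\chi^2_1$ for the Zellner–Siow mixture. For the intrinsic priors, $g=n/\{(|S|+2)\sin^2U\}$ with $U$ uniform on $(0,\pi/2)$.

Let $\kappa=\kappa_n$ be an upper bound for the variance inflation factors $\Sigma_{jj}\Omega_{jj}$, and put $w=\kappa\log^2n$. Define the model prior
$$\pi(M_S)\propto\exp(f_{k-|S|}),\qquad f_0=kw,\qquad f_{e+1}=(2\kappa-1)f_e+w.\tag{7}$$
Under this prior, the cost of adding a regressor increases with the number of regressors left out, and so keeps ahead of the bias that they can cause.

**Theorem 4.** *If $k\,\kappa^{2k+1}\log^2n=o(n)$, each Bayes factor in (6), combined with the model prior (7), gives a procedure that is consistent at every $\delta^*\in(0,\infty)$.*

*Proof.* See Appendix D. ∎

The condition holds for well-conditioned designs when $k=o(\log n)$, and for orthogonal designs when $k\log^2n=o(n)$.

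For centered independent normal columns, each variance inflation factor is distributed as $1+\chi^2_{k-1}/\chi^2_{n-k}$. If $k\le n^{1/2}$, we may take $\kappa=1+Cn^{-1/2}$ with probability tending to one, and the condition holds again.

## 6. Concluding Remarks

Table 1 collects the results.

**Table 1.** *Consistency for true models of unrestricted dimension, with $k\le n/2$ and $0<\delta^*<\infty$*

| Design | Some prior is consistent | Every prior breaks down | $t$-tests are consistent |
|---|---|---|---|
| Autoregressive, under (U) | $k=o(\log n)$ | $k/\log^2n\to\infty$ | $k\log n=o(n)$ |
| Most designs with independent normal entries | $k\le n^{1/2}$ | $k\ge n^b$, $b>2/3$ | $k\log n=o(n)$ |

On the scale $k=O(n^b)$, the first row and Theorem 4 give a complete answer: every well-conditioned sequence of designs admits a consistent prior if and only if $b=0$. The pairwise comparisons in Moreno et al. (2015) suggest that a good prior confines inconsistency to small values of $\delta^*$. Over the whole class of models, on the designs of Theorem 2, every prior has unfavorable sequences at every $\delta^*$.

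These sequences change with $n$ and contain small coefficients. There is thus no conflict with theorems for a fixed true model, or for coefficients above a detection threshold. The results show that, on these designs, some restriction on the true coefficients is needed whatever the prior.

The obstruction concerns concentration of the posterior over models and selection of its mode. It does not extend to every Bayesian decision. For example, the rule in Theorem 1 can be obtained from credible intervals under the reference prior for the full model. Our proofs also do not cover the median probability model.

We have not closed the gaps in Table 1, between $\log n$ and $\log^2n$ and between the exponents $1/2$ and $2/3$. The results are asymptotic, and we make no claim about the size of the effect in moderate samples.

## Appendix A: Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Let $(\xi_l)_{l\in\mathbb Z}$ be orthonormal and put $u_l=\sum_s\varphi_s\xi_{l-s}$. The Gram matrix of the $u_l$ is $(r_{|l-m|})$. Gram–Schmidt applied to $u_1,u_2,\dots$ therefore gives $u_l=\sum_{m\le l}\Phi_{lm}e_m$ with orthonormal $e_m$.

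Since $\varphi$ has no zeros in the closed unit disc, the infinite pasts $\{u_m:m<l\}$ and $\{\xi_m:m<l\}$ have the same closed span. The residual of $u_l$ on this span is $\xi_l$. Hence $\Phi_{ll}\ge1$ and, by stationarity, $\|\Phi_{ll}e_l-\xi_l\|\to0$. It follows that $\Phi_{l,l-s}=\langle u_l,e_{l-s}\rangle\to\varphi_s$ for $0\le s\le d$.

Consider the recurrence
$$\sum_{s=0}^d\Phi_{l,l-s}z_{l-s}=0.$$
With $\mathbf z_l=(z_l,\dots,z_{l-d+1})'$, it takes the form $\mathbf z_l=Q_l\mathbf z_{l-1}$. The matrices $Q_l$ converge to a companion matrix $Q$ with characteristic polynomial $\sum_{s=0}^d\varphi_sx^{d-s}$. By (U), $Q$ has an eigenvalue of modulus greater than one.

Write $\mathbb R^d=E_+\oplus E_-$, where the summands are the invariant subspaces for the eigenvalues of modulus greater than one and at most one. For small $\eta>0$ there are norms with $\|Qx\|\ge(1+4\eta)\|x\|$ on $E_+$ and $\|Qx\|\le(1+\eta)\|x\|$ on $E_-$. Use their maximum on $\mathbb R^d$, and choose $l_0\ge d$ so that $\|Q_l-Q\|\le\eta$ for $l>l_0$. If $\|x_-\|\le\|x_+\|$ and $l>l_0$, then
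$$\|(Q_lx)_+\|\ge(1+3\eta)\|x\|,\qquad\|(Q_lx)_-\|\le(1+2\eta)\|x\|.$$
Thus $Q_l$ preserves this cone and expands its vectors by at least $\rho=1+3\eta$.

Start from a nonzero $\mathbf z_{l_0}\in E_+$, set $z_l=0$ for $l\le l_0-d$, and follow the recurrence for $l>l_0$. Then $\|\mathbf z_L\|\ge\rho^{L-l}\|\mathbf z_l\|$ for $l_0\le l\le L$. The truncated sums in (4), computed for $z$, vanish for $l>l_0$ and do not depend on $L$ for $l\le l_0$. Normalizing $(z_1,\dots,z_L)$ proves (4). ∎

**Proof of Lemma 4.** We may assume $|\sigma^2-1|\le1/2$, since otherwise the bound is trivial. The three components of $W_A$ are independent. By Pinsker's inequality, changing $\sigma^2$ to one in the first two costs at most $C(|A|+1)^{1/2}|\sigma^2-1|$.

The third component is distributed as $\sigma^2\chi^2_{\nu_A-1}+(\sigma\xi+\sqrt\lambda)^2$, with $\xi$ standard normal and independent of the chi-square variable. Since $\nu_A\ge n/2-1$, the local limit theorem lets us replace the chi-square variable by a normal variable with the same mean and variance, at cost $o(1)$ in total variation.

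Given $\xi$, the resulting variable is normal with variance $2(\nu_A-1)\sigma^4$. Its mean differs from $\nu_A\sigma^2+\lambda$ by $D=\sigma^2(\xi^2-1)+2\sigma\sqrt\lambda\,\xi$. Its distance from $N(\nu_A\sigma^2+\lambda,2\nu_A)$ is thus at most $C(|\sigma^2-1|+n^{-1}+|D|n^{-1/2})$. Averaging over $\xi$ gives the result. ∎

## Appendix B: Proof of Theorem 2

Fix $\delta^*$ and the selector. Steps 1–5 prove (i).

**1. The chains.** Let $u_j$ be the $j$th column of $n^{-1/2}X\Omega$. Then
$$\langle u_j,u_{j'}\rangle=\Omega_{jj'},\qquad\langle u_j,X\beta\rangle=n^{1/2}\beta_j.$$
In particular, $V_A$ is the orthogonal complement in $V$ of $\operatorname{span}\{u_j:j\notin A\}$. Factoring the Gaussian autoregressive density into the density of its first $p$ terms and the subsequent conditional densities shows that $\Omega_{jj'}=r_{|j-j'|}$ for $p<j,j'\le k-p$.

With $\rho$ from Lemma 3, put
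$$L=\Bigl\lceil\frac{\log n}{\log\rho}\Bigr\rceil,\qquad N=\Bigl\lfloor\frac{k-p}{L+p}\Bigr\rfloor,\qquad\tau=(L/N)^{1/3}.$$
Then $NL/k\to1$, $\tau\to0$ and $\tau^2N/L\to\infty$. Let $(c,l)$ be regressor number $c(L+p)-L+l$, for $c\le N$ and $l\le L$.

Successive chains are separated by $p$ regressors, so the spaces $D_c=\operatorname{span}\{u_{c,l}:l\le L\}$ are mutually orthogonal. Each has an orthonormal basis $(e_{c,l})$ with $u_{c,l}=\sum_{m\le l}\Phi_{lm}e_{c,m}$.

**2. The true means.** Take $v$ from Lemma 3 and define
$$h^2=\frac{n\delta^*}{N},\qquad\mu=h\sum_{c=1}^N\sum_{l=1}^Lv_le_{c,l},\qquad\mu_i=H_{A(i)\setminus Z(i)}\,\mu,$$
with $A(i)$ and $Z(i)$ as in (3). The projection $H_{A(i)}$ deletes the coordinates $e_{c,l}$ with $l<i_c-d$. To pass from $H_{A(i)}\mu$ to $\mu_i$, we remove its components along the $N$ orthogonal vectors
$$H_{A(i)}u_{c,i_c}=\sum_{m=\max(1,i_c-d)}^{i_c}\Phi_{i_cm}e_{c,m}.$$
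Each has norm at least one. By (4),
$$\|H_{A(i)}\mu-\mu_i\|^2\le Nh^2K^2\rho^{-2L}\le C/n.\tag{8}$$

The vector $\mu_i$ is a sum of one vector from each $D_c$, of norm at most $h$. Also $V_S\perp D_c$ if $S$ misses chain $c$. Hence
$$\|H_S\mu_i\|^2\le h^2\cdot\#\{\text{chains meeting }S\}.\tag{9}$$

**3. A random state.** Let the $i_c$ be independent, with $P(i_c=l)=\tau/L$ for $l\ge2$ and the remaining mass at $1$. Call $i$ *typical* if at most $2\tau N$ coordinates differ from $1$. Since $\tau N\to\infty$, the state is typical with probability tending to one.

Put
$$\lambda_i=\|\mu-H_{A(i)}\mu\|^2=h^2\sum_cF(i_c),\qquad F(l)=\sum_{m<l-d}v_m^2,$$
and let $\bar\lambda=E\lambda_i$. We have $F(1)=0$, $F\le1$ and, by (4), $F(l)\le C\rho^{2(l-L)}$. Consequently,
$$\bar\lambda\le\tau n\delta^*,\qquad\operatorname{Var}\lambda_i\le Nh^4\frac{\tau}{L}\sum_lF(l)^2\le\frac{C\tau n^2}{k}.$$

Define $\theta_i$ to have intercept zero, mean $\mu_i$ and variance
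$$\sigma_i^2=1+(\lambda_i-\bar\lambda)/\nu_{A(i)},$$
which is positive for large $n$. The variance bound gives
$$E\{(k+1)^{1/2}|\sigma_i^2-1|\}\le C\tau^{1/2}\to0.\tag{10}$$
For typical $i$ we have $\lambda_i\le2\tau n\delta^*$. Therefore $\|\mu_i\|^2/(Nh^2)\to1$, $\sigma_i\to1$ and $\delta(\theta_i)\to\delta^*$, uniformly over typical states.

**4. One data set for all states.** Draw $y^*\sim N_n(\mu,I_n)$ independently of $i$ and $\omega$. Obtain $y^\circ$ by shortening its full-model residual vector so that the squared length falls by $\bar\lambda$. If this is impossible, let $y^\circ=y^*$. The exception has probability tending to zero because $\bar\lambda=o(n)$. Outside it,
$$W_A(y^\circ)=W_A(y^*)-(0,0,\bar\lambda)\quad\text{for every }A.$$

Fix $i$ and write $A=A(i)$. By Lemma 4, the law of $W_A(y^\circ)$ is within $C(\lambda_i/n)^{1/2}+o(1)$ of
$$G_A(H_A\mu,\ \nu_A+\lambda_i-\bar\lambda).$$
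By the same lemma, the law of $W_A$ under $\theta_i$ is within $C(k+1)^{1/2}|\sigma_i^2-1|+o(1)$ of
$$G_A(\mu_i,\ \nu_A+\lambda_i-\bar\lambda).$$
Let $\Delta_i$ be the total variation distance between these two laws of $W_A$. From (5), (8), (10) and $\bar\lambda=o(n)$, we obtain $E\Delta_i\to0$.

**5. The ranking bound.** Put $\mathfrak G_i=\mathfrak G_{1-8\tau}(\theta_i)$. Every member of $\mathfrak G_i$ is contained in $A(i)\setminus Z(i)$. By Lemma 1,
$$P_{\theta_i}(\hat S\in\mathfrak G_i)\le P_{\theta_i}(\hat S_{A(i)}\in\mathfrak G_i)\le P\{\hat S_{A(i)}(y^\circ)\in\mathfrak G_i\mid i\}+\Delta_i.$$

If $i$ is typical, $n$ is large and $S\in\mathfrak G_i$, then
$$\|H_S\mu_i\|^2\ge8\tau\|\mu_i\|^2\ge4\tau Nh^2.$$
By (9), $S$ meets at least $4\tau N$ chains. At least $2\tau N$ of them have $i_c=1$.

Given $(y^\circ,\omega)$, the ranking is fixed and the state retains its product law. Lemma 2, with $q=\tau/L$, now yields
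$$E\bigl[1\{i\text{ typical}\}\,P_{\theta_i}(\hat S\in\mathfrak G_i)\bigr]\le e^{-2\tau^2N/L}+E\Delta_i\to0.$$
We can thus choose a typical state for each $n$ so that $P_{\theta_i}(\hat S\in\mathfrak G_i)\to0$. For each fixed $\varepsilon<1$, eventually $\mathfrak G_\varepsilon(\theta_i)\subset\mathfrak G_i$. This proves (i).

**6. Random regressors.** For (ii), carry out Steps 1–3 in the coefficient space $\mathbb R^k$, with inner product $n\beta'\Sigma^\varphi\tilde\beta$ and coordinate subspaces $V_S$. Now $\mu$ and $\mu_i$ are coefficient vectors. Define instead $\sigma_i^2=1+\lambda_i/n$. It remains true that $\delta(\theta_i)\to\delta^*$ uniformly over typical states, and (10) is not needed.

Let $y^\circ=X\mu+\epsilon$ and $A=A(i)$. The vector $X(\mu-H_A\mu)$ is independent of $X_A$ and has independent $N(0,\lambda_i/n)$ entries. Hence $(y^\circ,X_A)$ is exactly a sample from the regression with coefficients $H_A\mu$ and variance $\sigma_i^2$. By (8), its Kullback–Leibler divergence from the law of $(y,X_A)$ under $\theta_i$ is
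$$\frac{\|H_A\mu-\mu_i\|^2}{2\sigma_i^2}\le\frac Cn.$$
Since $\hat S_A$ is a function of $(y,X_A,\omega)$, Step 5 applies after conditioning on $(y^\circ,X,\omega)$. ∎

## Appendix C: Proof of Theorem 3

**1. The designs.** Put
$$m=\lfloor\min(n^b,n^{3/4})/2\rfloor,\qquad s=\lceil\log^3n\rceil,\qquad\tau=1/\log n.$$
Let $F=\{1,\dots,m\}$, $J=\{m+1,\dots,2m\}$ and $\Gamma=(X_F'X_F)^{-1}X_F'X_J$. For $Z\subset F$, let $\Gamma_Z$ consist of the rows indexed by $Z$. Define $\mathcal X_n$ by three conditions:

(a) $\|X_{F\cup J}'X_{F\cup J}/n-I\|\le8\sqrt{m/n}$;

(b) $|\Gamma_{jl}|\le n^{-1/2}\log n$ for all $j,l$;

(c) the smallest eigenvalue of $\Gamma_Z\Gamma_Z'$ is at least $m/(4n)$ whenever $|Z|=s$.

The singular values of an $r\times r'$ standard normal matrix, $r\ge r'$, are within $\sqrt{r'}+t$ of $\sqrt r$, except with probability at most $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Applied in the $(n-1)$-dimensional space of centered vectors, this gives (a) with probability tending to one.

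Given $X_F$, the columns of $\Gamma$ are independent $N(0,(X_F'X_F)^{-1})$ vectors. With probability tending to one, this covariance lies between $I/(2n)$ and $2I/n$. Normal tail bounds then give (b). The singular value bound with $t=\sqrt m/4$, and a union bound over at most $m^s$ sets, give (c). From now on, fix $X\in\mathcal X_n$.

**2. A random true model.** Let $\mu=aX_F\mathbf 1_m$, with $a>0$ chosen so that $\|\mu\|^2=n\delta^*$. Then $a=O(m^{-1/2})$. Draw $Z$ uniformly from the subsets of $F$ of size $s$, and put
$$\gamma=a\,\Gamma_Z'(\Gamma_Z\Gamma_Z')^{-1}\mathbf 1_s,$$
so that $\Gamma_Z\gamma=a\mathbf 1_s$. By (b) and (c),
$$\sqrt n\,\|\gamma\|_\infty\le\eta:=\frac{4asn\log n}{m}=O\Bigl(\frac{n\log^4n}{m^{3/2}}\Bigr).$$
Because $b>2/3$, $\eta$ is bounded by a negative power of $n$.

Let $\zeta_l$, $l\in J$, be independent Bernoulli$(\tau)$ variables, independent of $Z$, and set $\beta_l=\gamma_l\zeta_l/\tau$. Write $\tilde X=(I-H_F)X_J=X_J-X_F\Gamma$, and define
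$$D=X_Z\Gamma_Z(\gamma-\beta_J),\qquad\mu_{Z,\zeta}=\mu+\tilde X\beta_J-D.$$
Equivalently,
$$\mu_{Z,\zeta}=X_{F\setminus Z}(a\mathbf 1-\Gamma_{F\setminus Z}\beta_J)+X_J\beta_J.\tag{11}$$
Let $\theta$ have this mean, intercept zero and variance $\sigma^2=1-\lambda_Z/\nu_F$, where $\lambda_Z=n\|\gamma\|^2/\tau$. Then $T(\theta)\subset(F\setminus Z)\cup\{l\in J:\zeta_l=1\}$.

**3. The law of $W_F$.** First,
$$E\|D\|^2\le\frac{2sm\,\eta^2\log^2n}{n\tau}\to0.$$
Next, put $\lambda=\|\tilde X\beta_J\|^2$. The quantities $\lambda$, $\lambda_Z$ and $n\|\beta_J\|^2$ are all at most $\lambda_{\max}=2m\eta^2/\tau^2$, and
$$\frac{\sqrt m\,\lambda_{\max}}{n}=O\Bigl(\frac{n\log^{10}n}{m^{3/2}}\Bigr)\to0.\tag{12}$$

The matrix $\tilde X'\tilde X/n$ is a Schur complement of the matrix in (a), so its eigenvalues are also within $8\sqrt{m/n}$ of one. By (12), $\lambda-n\|\beta_J\|^2=o(\sqrt n)$ uniformly. Given $Z$, the variable $n\|\beta_J\|^2$ has mean $\lambda_Z$ and variance at most $m\eta^4/\tau^3=o(n)$. Hence $E|\lambda-\lambda_Z|=o(\sqrt n)$.

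We have $H_F\mu_{Z,\zeta}=\mu-D$ and $\nu_F\sigma^2+\lambda=\nu_F+\lambda-\lambda_Z$. Lemma 4, (5) and (12) show that the expected total variation distance between the law of $W_F$ under $\theta$ and its law under $N_n(\mu,I_n)$ tends to zero. Moreover, $\delta(\theta)\to\delta^*$ uniformly on the event $\|D\|\le1$, whose probability tends to one.

**4. Selections that meet $J$.** Probabilities now include the draw of $(Z,\zeta)$. By (11), changing $\zeta_l$ from zero to one moves the mean by a vector of norm at most $2\eta/\tau$. It leaves $\sigma$ unchanged. Given $Z$ and the other Bernoulli variables, the likelihood ratio of $\zeta_l=1$ to $\zeta_l=0$ therefore exceeds $2$ with probability at most $n^{-2}$ under $\zeta_l=1$, for large $n$.

Let $\hat l$ be the first element of $\hat S\cap J$, when there is one. It follows that
$$P(\hat l=l,\ \zeta_l=1)\le\frac{2\tau}{1-\tau}P(\hat l=l)+n^{-2}.$$
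Summing over $l\in J$ gives
$$P\{\hat S\subset T(\theta),\ \hat S\cap J\ne\emptyset\}\le4\tau+n^{-1}\to0.$$

**5. Selections inside $F$.** For $S\subset F$, condition (a) gives
$$\|H_S\mu\|^2\le\frac2n\|X_S'\mu\|^2\le Cn\Bigl(\frac{|S|}m+\frac mn\Bigr).$$
Suppose that $\|D\|\le1$, $\hat S\subset F$ and $\hat S\in\mathfrak G_{1-\tau}(\theta)$. Then $\|H_{\hat S}(\mu-D)\|^2\ge\tau\|\mu_{Z,\zeta}\|^2$, which forces $|\hat S|\ge\tau^2m$ for large $n$. By Lemma 1,
$$|\hat S_F|\ge\tau^2m,\qquad\hat S_F\cap Z=\emptyset.\tag{13}$$

If the data come from $N_n(\mu,I_n)$, then $\hat S_F$ is independent of $Z$, and (13) has probability at most $(1-\tau^2)^s\le1/n$. By Step 3, its probability also tends to zero under the random $\theta$.

Together with Step 4, this gives $P\{\|D\|\le1,\ \hat S\in\mathfrak G_{1-\tau}(\theta)\}\to0$. We can therefore choose $(Z,\zeta)$ for each $n$ with $\|D\|\le1$ and $P_\theta\{\hat S\in\mathfrak G_{1-\tau}(\theta)\}\to0$. ∎

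## Appendix D: Proof of Theorem 4

Let $\delta(\theta_n)\to\delta^*$. Write $R=R_{[k]}$ and $\ell(S)=(n-1)\log(R_S/R)$. Let $\bar u_j$ be the normalized $j$th column of $X\Omega$, and put $z_j=\langle y,\bar u_j\rangle$. For $j\notin T(\theta_n)$, we have $z_j\sim N(0,\sigma^2)$.

The hypothesis implies $k\log^2n=o(n)$. We may thus work on an event of probability tending to one on which
$$R\le2n\sigma^2,\quad\|H\epsilon\|^2\le k\log n,\quad\mathcal B_{[k]}\ge\frac1{2(1+\delta^*)},\quad\max_{j\notin T(\theta_n)}\frac{(n-1)z_j^2}{R}\le\frac{\log^2n}2.$$

**1. Bounds on the Bayes factors.** For $0<\mathcal B\le1$, the ratio $(1+g)/(1+g\mathcal B)$ is nondecreasing in $g$. It lies between $\mathcal B^{-1}e^{-1/(g\mathcal B)}$ and $\mathcal B^{-1}$. For the full model, each of the three laws of $g$ gives probability at least $1/(Ck)$ to $[n,2n]$. Hence, for large $n$,
$$B_S\le\mathcal B_S^{-(n-1)/2},\qquad B_{[k]}\ge n^{-k}\mathcal B_{[k]}^{-(n-1)/2},$$
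and therefore
$$B_S/B_{[k]}\le n^ke^{-\ell(S)/2}.\tag{14}$$

For $j\in S$ and $S'=S\setminus\{j\}$, we also have
$$B_S/B_{S'}\le2e^{\{\ell(S')-\ell(S)\}/2}.\tag{15}$$
When the law of $g$ does not depend on $S$, this follows from $(1+g\mathcal B_{S'})/(1+g\mathcal B_S)\le\mathcal B_{S'}/\mathcal B_S$. For the intrinsic priors, use the same $U$ in both models. Passing to $S'$ multiplies $g$ by $(|S|+2)/(|S|+1)$. This does not decrease the second factor in (6), and it reduces the first by a factor of at most $e^{1/2}<2$.

**2. Models that fit poorly.** Call $S$ *poor* if $\ell(S)>2f_{k-|S|}$. By (7) and (14), the poor models have total posterior probability at most $(2n)^ke^{-kw}\to0$.

For every other model,
$$\ell(S)\le2f_k\le4kw\kappa^{2k}=o(n),$$
where we used $2\kappa-1\le\kappa^2$. Thus $\|(H-H_S)y\|^2=R_S-R=o(n\sigma^2)$. Since $\|H\epsilon\|^2=o(n)$, we have $\delta(\theta_n,S)\to0$ uniformly over the models that are not poor.

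**3. Models with an irrelevant regressor.** Let $S$ be a model that is not poor, let $j\in S\setminus T(\theta_n)$, and put $S'=S\setminus\{j\}$ and $P=H-H_S$. The vector $\bar u_j-P\bar u_j$ spans the orthogonal complement of $V_{S'}$ in $V_S$. Its inner product with $x_j/\|x_j\|$ is $(\Sigma_{jj}\Omega_{jj})^{-1/2}$, so its squared norm is at least $1/\kappa$. Therefore
$$R_{S'}-R_S=\frac{(z_j-\langle Py,P\bar u_j\rangle)^2}{\|\bar u_j-P\bar u_j\|^2}\le2\kappa z_j^2+2(\kappa-1)(R_S-R).$$

Put $e=k-|S|$. The inequalities $x/(1+x)\le\log(1+x)\le x$ give
$$\frac{\ell(S')-\ell(S)}2\le\kappa\frac{(n-1)z_j^2}{R}+(\kappa-1)\ell(S)\le\frac w2+2(\kappa-1)f_e.$$
By (7) and (15),
$$\Pr(M_S\mid y)\le2e^{-w/2}\Pr(M_{S'}\mid y).$$
For each $j$, the map $S\mapsto S'$ is injective. The models considered in this step thus have total posterior probability at most $2ke^{-w/2}\to0$.

All remaining models are subsets of $T(\theta_n)$ and satisfy $\delta(\theta_n,S)\to0$ uniformly. They belong to $\mathfrak G_\varepsilon(\theta_n)$ for large $n$. ∎
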